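# Gains From Receiver Feedback in Multicast Relay Networks With Identical Passive Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete memoryless multicast networks (DM-MN) with feedback to the transmitter are studied as the number $K$ of receivers varies. The relay network is arbitrary. The receivers are passive, meaning that they send nothing but feedback, and they observe a common signal $S$ through independent copies of one channel. Let $C_S$ be the capacity when the receivers send no feedback and the transmitter instead observes $S$ strictly causally.

For every positive feedback rate, the capacity converges to $C_S$ as $K\to\infty$. It exceeds $C_S$ by at most $O(K^{-1/2})$, with a constant that depends only on the receivers' alphabet. Over networks that may depend on $K$, with receiver alphabets of a suitable polynomial size, the bound is tight up to a factor $O(\sqrt{\ln K})$.

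A limitation already appears with two receivers. If $S$ is a function of the channel inputs, as in Gaussian networks with independent noises, then for $K\ge2$ the cut-set bound is attained only if $C_S$ attains it. For a modulo-sum relay channel with a noiseless control link and perfect feedback, we find the capacity for every $K$. It meets the cut-set bound only for $K=1$, and it exceeds $C_S$ by $\Theta(1/K)$.

## I. Introduction

Cover and El Gamal [2] showed that the relay channel achieves its cut-set bound when the relay receives perfect feedback from the receiver. Feedback that reaches only the transmitter is less well understood. Achievable rates for this case were given by Gabbai and Bross [3] and by Bross and Wigger [4].

Wu [1] extended the problem to multicast networks in which every relay and every receiver has a rate-limited pipe to the transmitter. In those schemes the transmitter learns the compression indices of the other nodes and cooperates in forwarding them. The resulting rates can exceed those of noisy network coding [5] and distributed decode-forward [6]. Wu also treated a second model, without pipes, in which the transmitter overhears the network through a channel output $Y_1$.

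The multicast model raises a question that the relay channel does not. The transmitter hears from $K$ receivers, but it has only one input with which to answer them. *How much of the benefit of receiver feedback remains when there are many receivers?*

We answer this question for statistically identical passive receivers and an arbitrary relay network.

- The capacity converges to that of Wu's second model, with the transmitter overhearing the receivers' common signal and the relays keeping their pipes (Theorem 1).
- The excess over this limit is $O(K^{-1/2})$. The exponent cannot be improved in any bound whose constant is polylogarithmic in the size of the receivers' alphabet (Theorem 2).
- When the receivers' noises are independent of the rest of the network, feedback from two or more receivers cannot close a gap between this limit and the cut-set bound (Theorem 3).

To our knowledge these questions have not been studied. The closest work is by Wu, Minero and Wigger [7]. They showed that on the Gaussian broadcast channel with a common message and equal noise variances, the rate of linear-feedback schemes with a message point tends to zero with $K$. That channel has no relays, and its capacity is unaffected by feedback. Our bounds hold for all codes, in networks whose capacity is unknown and can be raised by feedback. Suh, Goela and Gastpar [8] approximated the feedback capacity of a Gaussian multicast channel with several transmitters and no relays. Kosut and Kliewer [9] related the value of low-rate links to strong converses.

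Several of our tools are borrowed. Comparing an output with a conditionally independent copy goes back to the relay converses of [10], [11]. The telescoping step is the Csiszár–Körner technique, as used for relay channels in [12]. Lemma 3 rests on the two expansions of directed information in [13], and the Gaussian estimate follows the transport method of [14]. The network of Theorem 2 combines the long code [16], the Fourier analysis of linearity testing [17], a leftover-hash computation [18], and bivariate polynomial keys [19].

Section II gives the model and Section III the motivation. Section IV states the results, and Section V treats two examples. Section VI proves Theorems 1 and 3, and Section VII proves Theorem 2.

*Notation:* Rates are in nats. We write $H_b$ for binary entropy, $\bar p=1-p$, and $p*\tau=p\bar\tau+\bar p\tau$. For a set of nodes $\mathcal A$, $Y(\mathcal A)$ is the tuple of their outputs and $Y_i(\mathcal A)$ is its value at time $i$. The first $i$ outputs of Node $k$ are $Y_k^i$.

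## II. System Model

### A. Multicast networks with identical passive receivers

Node 1 is the transmitter, $\mathcal R$ is the set of relays, and $\mathcal D$ is a set of $K$ receivers. The channel inputs are $\mathbf X=(X_1,X(\mathcal R))$. All alphabets are finite, and the channel is memoryless with law

$$P(y_1,y(\mathcal R),s\mid \mathbf x)\prod_{d\in\mathcal D}W(y_d\mid s).\tag{1}$$

The receivers' alphabet is $\mathcal Y$. The common signal $S$ may contain noise, and this noise may be correlated with the relays' outputs. We merge values of $S$ that have the same row $W(\cdot|s)$, so the rows are distinct.

A code of length $n$ and rate $R$ has a uniform message $M\in[1:\lceil e^{nR}\rceil]$ and consists of

- feedback encoders $F_{k,i}(Y_k^i)\in\mathcal F_{k,i}$ for $k\in\mathcal R\cup\mathcal D$, with $\prod_i|\mathcal F_{k,i}|\le e^{nR_{\mathrm{Fb},k}}$;
- a source encoder that maps $M$, $Y_1^{i-1}$ and all feedback up to time $i-1$ to $X_{1,i}$;
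- relay encoders $X_{r,i}(Y_r^{i-1})$;
- decoders $\hat M_d(Y_d^n)$.

A rate is achievable if the probability that some receiver errs can be made to vanish. Encoders are deterministic. Randomization does not help, since its best outcome can be fixed.

The relays' feedback rates are arbitrary, possibly zero, and fixed throughout. All receivers have the same feedback rate $R_{\mathrm{Fb}}$. The capacity is $C_K(R_{\mathrm{Fb}})$, and $C_K$ denotes the capacity with perfect receiver feedback. By the union bound, $C_K(0)$ does not depend on $K$.

### B. The reference network

The *reference network* has the same relays and relay pipes, and one receiver, which sends no feedback. Its transmitter observes $(Y_1^{i-1},S^{i-1})$ at time $i$. Its capacity is $C_S$.

If $S$ is a function of $(\mathbf X,Y(\mathcal R))$ and the relays have perfect feedback, the transmitter already knows $S^{i-1}$. In that case

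$$C_S=C_K(0).\tag{2}$$

### C. Gaussian networks

Here $S$ is a linear combination of the real inputs, and $Y_d=S+Z_d$. Every other output is also a linear combination of the inputs plus noise. All noises are independent $\mathcal N(0,1)$. Node $k$ must always satisfy $\sum_iX_{k,i}^2\le nP_k$. A constraint in expectation gives the same capacities, by the law of large numbers over repeated blocks.

## III. Previous Bounds and Motivation

### A. Two standard bounds

Let $Y$ denote the output of one receiver. Both $C_K$ and $C_S$ are at most the cut-set bound

$$C_{\mathrm{cs}}=\sup_{P_{\mathbf X}}\min_{\mathcal T\subseteq\mathcal R}I\big(\mathbf X;Y,Y(\mathcal T)\mid X(\mathcal T)\big),$$

where in the Gaussian case $P_{\mathbf X}$ obeys the power constraints.

For a lower bound, run any encoders of length $n$ on a random index $M$, allowing private randomness at the transmitter. Repeated blocks form a memoryless channel from $M$ to the receivers. By the coding theorem for a common message [21],

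$$\tfrac1n\min_{d}I(M;Y_d^n)\quad\text{is achievable.}\tag{3}$$

### B. Motivation

Receiver feedback has two uses. First, it tells the transmitter what happened inside the network, which permits the cooperation exploited in [1]. This gain can be arbitrarily large.

For example, let one relay observe a uniform $N\in\mathbb Z_q$, and let $X_1=(X',X'')$. Let $Y=S=(X'+N,J)$, where $J=X_2$ if $X''=X_2$ and $J$ is an erasure otherwise. With no feedback at all, $X''$ and $X_2$ are independent. Then $I(\mathbf X;Y)=H(J)\le3/e$, because $-x\ln x\le1/e$, so the capacity is at most $3/e$. In the reference network both nodes can send the previous value of $N$, so $C_S\ge\ln q$.

Second, feedback lets the network adapt to the private noise of a particular receiver. The receivers must share this second benefit, and our results measure how it is divided.

## IV. Main Results

### A. Many receivers

**Theorem 1.** *For every DM-MN of the form (1) and every $K\ge1$,*

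$$C_K(R_{\mathrm{Fb}})\le C_S+4\ln(e|\mathcal Y|)\sqrt{\min\Big\{R_{\mathrm{Fb}},\frac{\ln|\mathcal Y|}{K}\Big\}}.\tag{4}$$

*For every fixed $R_{\mathrm{Fb}}>0$,*

$$\lim_{K\to\infty}C_K(R_{\mathrm{Fb}})=C_S.\tag{5}$$

*Proof:* See Section VI-C.

**Remark 1.** The excess term in (4) does not depend on the number of relays, their alphabets or their channels. When (2) holds, it bounds the entire gain from receiver feedback.

**Theorem 2.** *For every $K\ge25$ there is a DM-MN of the form (1), with $\ln|\mathcal Y|\le10^4\ln K$, such that*

$$C_K-C_S\ge\frac{\ln K}{4\sqrt K}.$$

*Proof:* See Section VII.

**Remark 2.** For these networks (4) gives $O((\ln K)^{3/2}/\sqrt K)$. Hence no bound of the form $\mathrm{poly}(\ln|\mathcal Y|)K^{-\gamma}$ holds with $\gamma>1/2$. The networks depend on $K$ and have very many relays. We do not know whether a fixed network can have an excess of order $K^{-1/2}$. Section V-A gives a fixed network whose excess has order $1/K$.

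### B. Two or more receivers

Let $Y$ and $\tilde Y$ be the outputs of two receivers. Consider the condition

$$I\big(\mathbf X;Y,\tilde Y,Y(\mathcal T)\big)\le2I\big(\mathbf X;Y,Y(\mathcal T)\big)\quad\text{for all }P_{\mathbf X}\text{ and }\mathcal T\subseteq\mathcal R.\tag{6}$$

It holds whenever $S$ is a function of $\mathbf X$. Indeed, $\tilde Y$ is then independent of the other outputs given $\mathbf X$, so it adds at most $I(\mathbf X;\tilde Y)=I(\mathbf X;Y)$.

Define the increasing concave function

$$\psi(\delta)=\begin{cases}4\ln(e|\mathcal Y|)\sqrt\delta&\text{for a DM-MN},\\ \sqrt{8\delta}+\delta&\text{for a Gaussian network}.\end{cases}$$

**Theorem 3.** *Consider a DM-MN of the form (1) that satisfies (6), or a Gaussian network as in Section II-C. For every $K\ge2$,*

$$C_K\le C_S+\psi\Big(\frac{2(C_{\mathrm{cs}}-C_K)}{K-1}\Big).\tag{7}$$

*In particular, if $C_S<C_{\mathrm{cs}}$, then $C_K<C_{\mathrm{cs}}$ for every $K\ge2$.*

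*Proof:* See Section VI-D.

**Remark 3.** The last statement fails for $K=1$, as Corollary 1 shows.

## V. Examples

### A. A modulo-sum relay channel with $K$ receivers

We add a control link and further receivers to the channel of Aleksic, Razaghi and Yu [20]. The transmitter sends two bits $(X',T)$. The relay observes $T$ and a uniform bit $N$, and it sends $J$ over a noiseless link of rate $r_0$. Receiver $d$ observes

$$Y_d=(T,\ J,\ X'\oplus Z_d),\qquad Z_d=N\oplus V_d,$$

where the $V_d$ are independent Bernoulli($p$). The relay and the receivers have perfect feedback.

We assume $0<p<1/2$ and $0<r_0\le\ln2-H_b(p)$. We take $r_0/\ln2$ rational, so that grouping channel uses gives a DM-MN. The proof below holds with or without this grouping. Here $S=(T,J,X'\oplus N)$, and (2) holds. Write $\mathbf Z=(Z_d)_{d\in\mathcal D}$.

**Proposition 1.** *For this network and every $K\ge1$,*

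$$C_K=\ln2+\sup_{P_{U|N\mathbf Z}:\ I(U;N)\le r_0}\Phi(U),\qquad\Phi(U)=\frac1K\sum_dI(U;Z_d)-I(U;\mathbf Z|N).\tag{8}$$

*Proof:* For achievability we may assume $\Phi(U)\ge0$, so that $I(U;\mathbf Z|N)\le\ln2$. By permuting the receivers at random and including the permutation in $U$, we may also assume that all $I(U;Z_d)$ are equal.

In each block the transmitter sends a uniformly drawn codeword $X'^n$ and learns $(N^n,\mathbf Z^n)$. It covers this pair by a codeword $U^n$ from a codebook of rate $I(U;N,\mathbf Z)$. In the next block it sends a bin index of rate $I(U;\mathbf Z|N)$ on the control link, and fills the rest of that link with message bits.

The relay recovers $U^n$ from the bin index and $N^n$, as in Wyner–Ziv coding [21]. It then sends the position of $U^n$ within the bin, at rate $I(U;N)$. Each receiver now knows $U^n$, and can decode $X'^n$ at any rate below $\ln2-H(Z_d|U)=I(U;Z_d)$. The total rate approaches $\ln2+\Phi(U)$.

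For the converse, define

$$\Gamma=(M,T^n,J^n),\qquad n\mu=I(M;T^n,J^n),\qquad U_i=(\Gamma,N^{i-1},\mathbf Z^{i-1}).$$

Since $U_i$ determines $X'_i$ and all past outputs,

$$I(M;Y_d^n)\le n\mu+\sum_i\big[\ln2-H(Z_{d,i}|U_i)\big]=n\mu+\sum_iI(U_i;Z_{d,i}).$$

The message is independent of the noise, and $J^n$ is a function of $(N^n,T^n)$. Therefore

$$\begin{aligned}n\mu+I(\Gamma;N^n,\mathbf Z^n)&\le H(T^n,J^n)\le n(\ln2+r_0),\\ n\mu+I(\Gamma;\mathbf Z^n|N^n)&\le H(T^n,J^n|N^n)\le n\ln2.\end{aligned}$$

Also $I(\Gamma;N^n,\mathbf Z^n)=\sum_iI(U_i;N_i,\mathbf Z_i)$ and $I(\Gamma;N^n)\le\sum_iI(U_i;N_i)$. Subtracting gives $I(\Gamma;\mathbf Z^n|N^n)\ge\sum_iI(U_i;\mathbf Z_i|N_i)$. With a uniform time index included in $U$, Fano's inequality yields

$$R\le\ln2+\Phi(U)-\big(I(U;N)-r_0\big)^++o(1).$$

If $I(U;N)>r_0$, erase $U$ independently with probability $1-r_0/I(U;N)$. The constraint in (8) then holds. Since $\Phi(U)\le I(U;N)$, the erasure lowers $\Phi$ by at most $I(U;N)-r_0$. ∎

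Define $\tau\in(0,1/2)$ by $H_b(\tau)=\ln2-r_0$.

**Corollary 1.** *For this network, $C_S=2\ln2-H_b(p*\tau)$. There is $c_0=c_0(p,r_0)>0$ such that*

$$\frac{c_0}K\le C_K-C_S\le\frac3K\qquad\text{for all }K\ge1.$$

*Moreover, $C_1=C_{\mathrm{cs}}=\ln2+r_0$, whereas $C_K<C_{\mathrm{cs}}$ for all $K\ge2$.*

*Proof:* Put $\delta_d=I(U;Z_d|N)$. The $Z_d$ are independent given $N$, so $I(U;\mathbf Z|N)\ge\sum_d\delta_d$. Inequality (10) below and Mrs. Gerber's lemma [21] give

$$I(U;Z_d)\le\ln2-H_b(p*\tau)+2\ln(2e)\sqrt{\delta_d}.$$

Since $2\ln(2e)\sqrt\delta-K\delta\le3/K$, we obtain $C_K\le2\ln2-H_b(p*\tau)+3/K$. Compress-forward achieves $2\ln2-H_b(p*\tau)$ without feedback, and $C_S\le C_K$ for all $K$. This identifies $C_S$ and proves the upper bound.

For the lower bound, let $\lambda=H_b'(p*\tau)>0$ and $c=\min\{\tau,\lambda\tau\bar\tau\}$. Take $U=N\oplus E$, where

$$\Pr[E=1\mid N,V(\mathcal D)]=\tau+\frac cK\sum_d(V_d-p).$$

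Then $I(U;N)=r_0$ and $\Pr[U\ne Z_d]=p*\tau-2cp\bar p/K$. Bounding divergence by $\chi^2$ gives $I(U;\mathbf Z|N)\le c^2p\bar p/(K\tau\bar\tau)$. By concavity of $H_b$,

$$C_K-C_S\ge\frac{p\bar p}K\Big(2c\lambda-\frac{c^2}{\tau\bar\tau}\Big)\ge\frac{p\bar p\,c\lambda}K.$$

For $K=1$, let $U$ be an erased copy of $Z_d$ with $I(U;N)=r_0$. Then $\Phi(U)=r_0$, which meets the cut $\mathcal T=\emptyset$.

Finally, (6) holds. For $\mathcal T=\emptyset$, the two outputs depend on the inputs only through $(T,J)$. For $\mathcal T=\mathcal R$, they are independent given $(\mathbf X,N)$, and $N$ is independent of $\mathbf X$. Since $C_S<\ln2+r_0$, Theorem 3 applies. ∎

### B. Gaussian relay networks

Without feedback, distributed decode-forward comes within half a bit per node of the cut-set bound of any Gaussian network with one receiver [6]. Hence $2(C_{\mathrm{cs}}-C_K)\le(|\mathcal R|+2)\ln2$, and Theorem 3 gives the following.

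**Corollary 2.** *For the Gaussian networks of Section II-C, with $K\ge2$ and any gains and powers,*

$$C_K\le C_S+\sqrt{8\delta}+\delta,\qquad\delta=\frac{(|\mathcal R|+2)\ln2}{K-1}.$$

With one relay and no relay feedback, the reference network is the enhanced Gaussian relay channel of [1] with a noiseless backward link, provided the receivers hear the relay. With perfect relay feedback, (2) shows that the gain from receiver feedback vanishes uniformly in the gains and powers.

## VI. Bounds on the Gain From Receiver Feedback

### A. A one-letter comparison

**Lemma 1.** *Let $(M,V,S,Y)$ satisfy $P_{Y|S}=W$, with $\mathbb ES^2<\infty$ in the Gaussian case. Given all these variables, draw $\tilde Y$ from $W(\cdot|S)$. Then*

$$I(M;Y|V)-I(M;\tilde Y|V)\le\psi\big(I(M,V;Y|S)\big).$$

*Proof:* Let $\delta=I(M,V;Y|S)$, which we may take finite and positive. Let $A$ be either $V$ or $(M,V)$. By convexity of divergence,

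$$\mathbb E\,D(P_{Y|A}\|P_{\tilde Y|A})\le\mathbb E\,D\big(P_{Y|AS}\|W(\cdot|S)\big)=I(A;Y|S)\le\delta.\tag{9}$$

*1) Finite alphabets:* For pmfs $p$ and $p'$, let $\theta$ be the angle between the unit vectors $\sqrt p$ and $\sqrt{p'}$. Jensen's inequality gives $D(p\|p')\ge-2\ln\cos\theta\ge\theta^2$.

Along the unit-speed arc $u(t)$ joining these vectors, the entropy of the pmf $(u_y^2)$ has derivative $-2\sum_yu_y\dot u_y\ln u_y^2$. By Cauchy–Schwarz, its absolute value is at most

$$2\Big(\sum_yu_y^2\ln^2(e/u_y^2)\Big)^{1/2}\le2\ln(e|\mathcal Y|).$$

The last step uses the concavity of $\ln^2(ex)$ for $x\ge1$. Integrating along the arc, averaging over $A$ and using (9), we get

$$|H(Y|A)-H(\tilde Y|A)|\le2\ln(e|\mathcal Y|)\sqrt\delta.\tag{10}$$

Applying (10) to both choices of $A$ proves the claim.

*2) Gaussian noise:* Talagrand's inequality [15] states that the quantile coupling of a law $Q$ with $\mathcal N(0,1)$ has mean squared distance at most $2D(Q\|\mathcal N(0,1))$. Apply it to $Y-S$ conditionally on $(A,S)$. This gives $Y'=S+Z'$, where $Z'\sim\mathcal N(0,1)$ is independent of $(A,S)$ and $\mathbb E(Y-Y')^2\le2\delta$.

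Let $q_t(\cdot|a)$ be the density of $S+\sqrt{1+t}\,Z'$ given $A=a$. From $(z+u)^2/(1+t)\le z^2+u^2/t$ it follows that, for all $y,y'$,

$$-\ln q_t(y|a)\le-\ln q_0(y'|a)+\frac t2+\frac{(y-y')^2}{2t}.$$

Take $t=\sqrt{2\delta}$, and substitute first $(Y,Y')$ and then $(Y',Y)$. Entropy is at most cross-entropy, so

$$\begin{aligned}h(Y|A)&\le h(\tilde Y|A)+\sqrt{2\delta},\\ h(\tilde Y|A)&\le-\mathbb E\ln q_0(Y|A)+\sqrt{2\delta}\le h(Y|A)+\delta+\sqrt{2\delta}.\end{aligned}$$

The last step uses (9). Apply the first line with $A=V$ and the second with $A=(M,V)$. ∎

### B. A virtual receiver

Fix a code for $K$ receivers. Add a virtual receiver with output $\tilde Y^n$, which sends no feedback. Define

$$\delta_d=\frac1n\sum_{i=1}^nI\big(M,Y_d^{i-1},\tilde Y_{i+1}^n;Y_{d,i}\mid S_i\big).$$

This quantity measures how strongly the noise of Receiver $d$ affects the later outputs of the virtual receiver.

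**Lemma 2.** *For every $d\in\mathcal D$, $\ I(M;Y_d^n)\le nC_S+n\psi(\delta_d)$.*

*Proof:* After seeing $S_i$, the transmitter of the reference network can draw $K$ outputs from $W(\cdot|S_i)$, compute their feedback, and run the given source encoder. By (1), the message and the output of its one receiver then have the law of $(M,\tilde Y^n)$. Hence (3) gives $I(M;\tilde Y^n)\le nC_S$.

Put $V_i=(Y_d^{i-1},\tilde Y_{i+1}^n)$. Replacing one output at a time gives

$$I(M;Y_d^n)-I(M;\tilde Y^n)=\sum_i\big[I(M;Y_{d,i}|V_i)-I(M;\tilde Y_i|V_i)\big].$$

No encoder uses $\tilde Y_i$, so it is independent of $(M,V_i,Y_{d,i})$ given $S_i$. Lemma 1 and the concavity of $\psi$ complete the proof. ∎

Let $\Omega_i=(Y_{1,i},Y_i(\mathcal R),S_i,Y_i(\mathcal D),\tilde Y_i)$ collect the variables generated at time $i$. The pair $(M,\Omega^{i-1})$ determines $\mathbf X_i$.

**Lemma 3.** *Let $\mathcal A\subseteq\mathcal D$. For each $i$, let $O_i$ include $\tilde Y_i$ and be a function of $\Omega^{i-1}$ and of the components of $\Omega_i$ other than $Y_i(\mathcal A)$. Then*

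$$n\sum_{d\in\mathcal A}\delta_d\le\sum_{j=1}^nI(\Omega^{j-1};O_j\mid M,O^{j-1}).\tag{11}$$

*Proof:* Let $G_i=(M,\Omega^{i-1},O^i,S_i)$. Given $G_i$, the outputs $Y_{d,i}$, $d\in\mathcal A$, are independent with law $W(\cdot|S_i)$. Thus the $i$th term of $n\delta_d$ is at most $I(Y_{d,i};O_{i+1}^n|G_i)$. By the same independence,

$$\begin{aligned}\sum_{d\in\mathcal A}I(Y_{d,i};O_{i+1}^n|G_i)&\le I(Y_i(\mathcal A);O_{i+1}^n|G_i)\\&\le I(\Omega_i;O_{i+1}^n\mid M,\Omega^{i-1},O^i)\\&=\sum_{j>i}I(\Omega_i;O_j\mid M,\Omega^{i-1},O^{j-1}).\end{aligned}$$

Sum over $i$, exchange the two sums, and apply the chain rule. ∎

### C. Proof of Theorem 1

*1) Upper bound:* Take $\mathcal A=\mathcal D$ and $O_i=\tilde Y_i$ in (11). Then $\sum_d\delta_d\le\ln|\mathcal Y|$, so some receiver has $\delta_d\le\ln|\mathcal Y|/K$.

For this receiver take $\mathcal A=\{d\}$. Let $O_i$ consist of $F_{d,i-1}$ and all components of $\Omega_i$ except $Y_{d,i}$. Since $(M,O^{j-1},F_{d,j-1})$ determines $\mathbf X_j$, the $j$th term of (11) is at most $H(F_{d,j-1})$. Hence also $\delta_d\le R_{\mathrm{Fb}}$. Lemma 2 and Fano's inequality give (4).

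*2) Lower bound:* Choose a positive integer $\ell\ge\ln|\mathcal Y|/R_{\mathrm{Fb}}$. Fix a code for the reference network with rate $R<C_S$, error probability at most $\epsilon$, and length $n$ divisible by $\ell$.

Split the receivers into $\ell$ groups of at least $\lfloor K/\ell\rfloor$ members. The groups take turns feeding back their current outputs, which meets the feedback constraint. The rows of $W$ are distinct, so the transmitter can estimate each $S_i$ with error probability at most $\eta_K$, where $\eta_K\to0$. It runs the reference code on these estimates.

Until the first wrong estimate, the network behaves as the reference network does. Each receiver therefore errs with probability at most $\epsilon+n\eta_K$. Fano's inequality and (3) give

$$C_K(R_{\mathrm{Fb}})\ge(1-\epsilon-n\eta_K)R-\frac{\ln2}n.$$

Let $K\to\infty$, and then let $n\to\infty$, $\epsilon\to0$ and $R\to C_S$. Together with (4), this proves (5). ∎

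### D. Proof of Theorem 3

Fix a receiver $d_0$. Let $\mathcal T$ be a minimizing cut for the time-averaged input law of the code, and put $Q_i=(Y_{d_0,i},Y_i(\mathcal T))$. Memorylessness gives

$$I(M;Y_{d_0}^n)\le I(M;Q^n)=\sum_iI(\mathbf X_i;Q_i|Q^{i-1})-\Lambda,\qquad\Lambda=\sum_iI(\mathbf X_i;Q_i|M,Q^{i-1}).$$

The past $Q^{i-1}$ determines $X_i(\mathcal T)$, so the first sum is at most $\sum_iI(\mathbf X_i;Q_i|X_i(\mathcal T))$. By concavity in the input law, this is at most $nC_{\mathrm{cs}}$. For reliable codes of rate $R$ we conclude that $\Lambda\le n(C_{\mathrm{cs}}-R+o(1))$.

Apply Lemma 3 with $\mathcal A=\mathcal D\setminus\{d_0\}$ and $O_i=(Q_i,\tilde Y_i)$. Since $O_j$ depends on the past only through $\mathbf X_j$,

$$\begin{aligned}I(\Omega^{j-1};O_j|M,O^{j-1})&=I(\mathbf X_j;O_j|M,O^{j-1})\\&\le I(\mathbf X_j;O_j|M,Q^{j-1})\\&\le2I(\mathbf X_j;Q_j|M,Q^{j-1}).\end{aligned}$$

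The last step applies (6) to each conditional law of $\mathbf X_j$. Hence some $d\ne d_0$ satisfies

$$\delta_d\le\frac{2(C_{\mathrm{cs}}-R+o(1))}{K-1}.$$

Apply Lemma 2 and Fano's inequality to this receiver, and let $n\to\infty$ and $R\to C_K$. ∎

## VII. A Network With a Gain of Order $K^{-1/2}\ln K$

In Section V-A, the control bits that adapt the relay to the receivers could have carried message instead. This cost reduces the gain to order $1/K$. We now build a network whose control bit is almost invisible to any single receiver, so that using it costs almost nothing.

### A. The network

Let $q$ be a prime with $K^3\le q\le2K^3$, and let $\beta=1000$. Let $\mathcal V$ be the four-dimensional space of polynomials $v(x,y)$ over $\mathbb F_q$ of degree at most one in each variable. At each time the channel draws a uniform *state*

$$\sigma=(v_0,v_1,N)\in\Sigma:=\mathcal V^2\times\mathbb F_q^\beta$$

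and two independent uniform signs $\mu,\nu$.

*1) Relays:* One relay observes $\nu$. For each function $\phi:\Sigma\to\{\pm1\}$, one relay observes $\mu\phi(\sigma)$ and another observes $\mu\nu\phi(\sigma)$. The relays have no feedback, and each relay's input is a sign.

The relays' inputs are *valid* if they equal the observations produced by some triple $(\sigma',\mu',\nu')$. This triple is then unique, and we write $\sigma'=(v_0',v_1',N')$. Otherwise we set $\sigma'=\bot$.

*2) Transmitter:* Its input is $(A,A',T)\in[1:K]\times\mathbb F_q^\beta\times\{0,1\}$, where $[1:K]$ is viewed as a subset of $\mathbb F_q$. It observes $Y_1=\sigma$.

*3) Receivers:* Independently for each receiver, the channel draws uniform $a,b\in\mathbb F_q$ and a uniform hidden bit $B$. The receiver observes

$$\big(a,\ b,\ v_B(a,\cdot)+A,\ N+A',\ v'_T(\cdot,b),\ N'\big).\tag{12}$$

The last two entries are $\bot$ if $\sigma'=\bot$. We call the third entry the *first restriction* and the fifth entry the *second restriction*.

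This network has the form (1), with $S=(v_0+A,v_1+A,N+A',v_T',N')$ before equal rows are merged. Also $|\mathcal Y|\le q^{2\beta+7}\le K^{10^4}$.

### B. A scheme with feedback

Each relay repeats its last observation, so that $\sigma'_{i+1}=\sigma_i$. Every receiver then recovers $A_i'$ without error.

The transmitter learns each receiver's bit $B_i$ from $\sigma_i$ and the feedback, unless $v_{0,i}(a_i,\cdot)=v_{1,i}(a_i,\cdot)$. In that case the output does not depend on $B_i$, and a fair coin can take its place without changing the joint law. The transmitter sets $T_{i+1}$ to the majority of the $K$ bits, breaking ties at random.

Let $\xi$ be a sum of $K$ independent uniform signs. Hölder's inequality and $\mathbb E\xi^4\le3K^2$ give $\mathbb E|\xi|\ge\sqrt{K/3}$. So for each receiver,

$$\pi:=\Pr[T_{i+1}=B_i]=\frac12+\frac{\mathbb E|\xi|}{2K}\ge\frac12+\frac1{\sqrt{12K}}.$$

The receiver evaluates the first restriction from time $i$ and the second restriction from time $i+1$ at their common point $(a_i,b_{i+1})$. It subtracts the second value from the first to obtain $\Delta_i$. If $T_{i+1}=B_i$, then $\Delta_i=A_i$. Otherwise $\Delta_i$ is uniform on $\mathbb F_q$.

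This defines a memoryless channel. Testing whether $\Delta_i\in[1:K]$ identifies the case with error probability at most $K/q\le K^{-2}$. Thus $I(A_i;\Delta_i)\ge\pi\ln K-H_b(K^{-2})$ for uniform $A_i$, and

$$C_K\ge\beta\ln q+\frac12\ln K+\frac{\ln K}{\sqrt{12K}}-H_b(K^{-2}).\tag{13}$$

### C. What the relays can do

**Lemma 4.** *Fix any relay encoders and a time $t$, and suppose that $\epsilon:=\Pr[\sigma_t'=\bot]\le1/144$. Then there is $\sigma_t^*$, equal either to a constant or to $\sigma_j$ for a fixed $j<t$, such that $\Pr[\sigma'_t\ne\sigma_t^*]\le36\epsilon$.*

*Proof:* Let $g,f_\phi,f'_\phi:\{\pm1\}^{t-1}\to\{\pm1\}$ be the encoders of the three kinds of relay. For fixed $\phi$, the vectors $u=(\nu_i)_{i<t}$ and $z=(\mu_i\phi(\sigma_i))_{i<t}$ are independent and uniform. Validity implies $g(u)f_\phi(z)f'_\phi(uz)=1$. Expanding in the characters $\chi_I(z)=\prod_{i\in I}z_i$ gives

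$$\sum_I\hat g(I)\hat f_\phi(I)\hat f'_\phi(I)\ge1-2\epsilon.\tag{14}$$

Fix a set $I$ that maximizes $|\hat g(I)|$. It does not depend on $\phi$. By Cauchy–Schwarz and Parseval, $|\hat g(I)|\ge1-2\epsilon$. Every other coefficient of $g$ therefore has magnitude at most $2\sqrt\epsilon\le1/2$. Using $|\hat f_\phi\hat f_\phi'|\le(\hat f_\phi^2+\hat f_\phi'^2)/2$ in (14), we get

$$1-2\epsilon\le1-\tfrac14\big(1-\hat f_\phi(I)^2\big).$$

So $|\hat f_\phi(I)|\ge1-8\epsilon$. Hence $f_\phi=c_\phi\chi_I$ for some sign $c_\phi$, except with probability at most $4\epsilon$.

When the inputs are valid, let $\Pi$ be the set of states that occur an odd number of times in the list $\sigma'_t,(\sigma_i)_{i\in I}$. In that case the inputs produced by $f_\phi$ and by $f_1$, where $1$ is the constant function, have product $\phi(\sigma_t')$. Thus for every $\phi$, with probability at least $1-9\epsilon$, the inputs are valid and

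$$\prod_{s\in\Pi}\phi(s)=c_\phi c_1.\tag{15}$$

Take two independent runs of the network. With probability at least $1-18\epsilon$, both are valid and give the same product in (15). For a uniformly random $\phi$, two different sets give the same product with probability $1/2$. So with probability at least $1-36\epsilon$, both runs are valid and have the same set $\Pi$. It follows that for some fixed set $\Pi_0$, the event

$$\mathcal E=\{\text{the inputs are valid and }\Pi=\Pi_0\}$$

has probability at least $1-36\epsilon\ge3/4$.

If $I$ is empty, then $\sigma_t'$ is constant on $\mathcal E$, and we are done. Otherwise pick $j\in I$. Let $\Pi_1$ be the symmetric difference of $\Pi_0$ and the singletons $\{\sigma_i\}$, $i\in I\setminus\{j\}$. This set is independent of $\sigma_j$.

On $\mathcal E$, the set $\Pi_1$ is either empty or a two-element set containing $\sigma_j$. The second case has probability at most $2/|\Sigma|$, so $\Pr[\Pi_1=\emptyset]>1/2$. If $|I|\ge2$, this probability would be at most $1/|\Sigma|$. Hence $I=\{j\}$ and $\Pi_0=\emptyset$, which means that $\sigma'_t=\sigma_j$ on $\mathcal E$. ∎

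### D. The converse for the reference network

Fix a code for the reference network. The transmitter's input at time $i$ is a function of $M$ and $(\sigma^{i-1},\mu^{i-1},\nu^{i-1})$. The receiver's variables $(a^n,b^n,B^n)$ are independent of $(M,\sigma^n,\mu^n,\nu^n)$.

Let $\epsilon_t=\Pr[\sigma'_t=\bot]$, and choose $\sigma_t^*$ by Lemma 4 whenever $\epsilon_t\le1/144$. Call $t$ *good* if $\epsilon_t\le1/144$, $\sigma_t^*=\sigma_j$ for some $j$, and $t$ is the first such time for this $j$. The map $t\mapsto j$ is injective on good times. Extend it to a permutation $j(t)$ of $[1:n]$.

*1) Side information:* With $j=j(t)$, put

$$w_t=\big(v_{T_t,j},\ v_{1-T_t,j}+A_j\big)\in\mathcal V^2,\qquad E_t=\mathbf 1\{B_j=T_t\}.$$

Let $\Gamma_t$ consist of $(a_j,b_t)$ and the two components of $w_t$, each taken modulo scalar multiples of $(x-a_j)(y-b_t)$. Let $L=(N_i+A_i')_{i\le n}$. We claim that

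$$I(M;\Gamma^n,E^n,L)\le\frac{4Kn}q.\tag{16}$$

The vector $E^n$ is uniform and independent of $(M,\Gamma^n,L)$. By causality, the triples $(v_{0,i},v_{1,i},N_i+A_i')$ are i.i.d. uniform and independent of $M$. Hence the left side of (16) equals $I(M;\Gamma^n|L)$, and the polynomial pairs remain i.i.d. uniform given $(M,L)$.

Condition on $(M,L)$, and let $f$ be the density of $w^n$ relative to the uniform law. For $\mathcal I\subseteq[1:n]$, the tuple $(w_t)_{t\in\mathcal I}$ is the image of a uniform tuple under one of $(2K)^{|\mathcal I|}$ fixed bijections. Its density is therefore at most $(2K)^{|\mathcal I|}$, however the bijection is chosen. By Parseval, the Fourier coefficients of $f$ with support $\mathcal I$ have total squared magnitude at most $(2K)^{|\mathcal I|}$.

Passing from $w^n$ to $\Gamma^n$ retains exactly the characters that are trivial on the subspaces factored out. A nonzero linear functional on $\mathcal V$, evaluated at $(x-a)(y-b)$, is a nonzero polynomial in $(a,b)$ of degree at most two. It vanishes with probability at most $2/q$. The pairs $(a_{j(t)},b_t)$ are independent, so a character with support $\mathcal I$ is retained with probability at most $(2/q)^{|\mathcal I|}$.

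The density of $\Gamma^n$ relative to the uniform law thus has second moment at most

$$\sum_{\mathcal I\subseteq[1:n]}(4K/q)^{|\mathcal I|}=(1+4K/q)^n.$$

The divergence from the uniform law is at most the logarithm of this moment. This proves (16).

*2) Remaining entropy:* The side information determines $a^n$, $b^n$ and the fourth entries of (12). We bound the entropy of the other three entries, using

$$H_b(\epsilon)\le\epsilon\ln q+\ln(1+1/q)\le\epsilon\ln q+1/q.$$

The polynomial $(x-a_j)(y-b_t)$ vanishes on the lines $x=a_j$ and $y=b_t$. So $\Gamma_t$ determines both components of $w_t$ on these lines. If $E_t=0$, it determines the first restriction at time $j(t)$. If $E_t=1$, it determines that restriction up to the value of $A_j$. Each first restriction therefore has conditional entropy at most $\frac12\ln K$.

For every $t$,

$$H(N_t')\le H_b(\epsilon_t)+(1-\epsilon_t)\beta\ln q\le\beta\ln q-999\,\epsilon_t\ln q+1/q.\tag{17}$$

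We show that the second restriction and $N'_t$ together have entropy at most $\beta\ln q+2/q$, given $\Gamma_t$ and $N'^{\,t-1}$. There are three cases.

- *The time $t$ is good.* Then $\Gamma_t$ predicts the second restriction, except with probability at most $36\epsilon_t$. By Fano's inequality its conditional entropy is at most $108\,\epsilon_t\ln q+1/q$. Adding (17) gives the claim.
- *$\epsilon_t>1/144$.* The second restriction has entropy at most $3\ln q$, and (17) is at most $(\beta-6)\ln q+1/q$.
- *The time $t$ is not good and $\epsilon_t\le1/144$.* Then $N_t'$ equals a constant or a fixed earlier $N'_{t'}$, except with probability at most $72/144$. Its conditional entropy is at most $\ln2+\frac\beta2\ln q$. The second restriction adds at most $3\ln q$.

Now use $I(M;Y^n)\le I(M;\Gamma^n,E^n,L)+H(Y^n|\Gamma^n,E^n,L)$. With Fano's inequality, this gives

$$C_S\le\beta\ln q+\frac12\ln K+\frac{4K+2}q.\tag{18}$$

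Subtracting (18) from (13), we obtain

$$C_K-C_S\ge\frac{\ln K}{\sqrt{12K}}-\frac{2\ln K+6}{K^2}\ge\frac{\ln K}{4\sqrt K}\qquad\text{for }K\ge25.$$

This proves Theorem 2. ∎

## VIII. Conclusion

In a DM-MN with many identical passive receivers, receiver feedback is asymptotically worth exactly as much as letting the transmitter observe the receivers' common signal. The cooperation gain of [1] can thus survive any number of receivers. The further gain is $O(K^{-1/2})$, and networks depending on $K$ attain this bound up to a factor $O(\sqrt{\ln K})$.

Two questions remain open. One is the slowest decay of this further gain for a fixed network, which lies between $1/K$ and $K^{-1/2}$. The other is what happens when the receivers also transmit into the network, as [1] allows. Our proofs do not cover that case.
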